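# Sufficient Information for Non-Strategic Agents: Counterexamples and a Short Proof under Joint Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tavafoghi, Ouyang and Teneketzis (arXiv:1812.01130, Theorem 2) consider finite dynamic decision problems with non-strategic agents and public randomization. They state that the expected utilities of any strategy profile can be reproduced by a profile that uses only sufficient private information and a common belief. We show that this is false under their definition of sufficiency, already for two-agent teams with one or two stages. We then prove the entire conclusion under a different hypothesis, *joint sufficiency*, with the common belief conditioned on past public random signals. The proof consists of one resampling lemma and one forward induction. Joint sufficiency holds in all four special cases of the original paper. For one-stage problems without common observations, it is also necessary if the conclusion is to hold for all action sets and utilities.

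## I. Introduction

### A. Background and Motivation

When several agents control a system from different observations, their histories grow with time and their strategies become hard to store or optimize. The sufficient information approach of [1] replaces agent $i$'s history by a private statistic $S^i_t$ and a common belief $\Pi_t$. Its main result, [1, Theorem 2], says that nothing is lost if the agents share a public randomization device.

The reasoning is that the discarded information serves only to correlate actions, so the device can simulate it. However, the conditions of [1] test the discarded information for relevance one agent at a time. Data that are useless to each agent separately can be valuable to the agents together.

### B. Related Literature

Compression of common information to a belief comes from the common information approach of Nayyar, Mahajan and Teneketzis [2]. The idea of rebuilding histories with a public device is that of [1], and we keep it.

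Two later works are closest to this paper. Kao and Subramanian [3] study approximate compression, with a reward condition that involves all private histories at once. That condition excludes our first counterexample but not our second. Tang, Subramanian and Teneketzis [4] study strategy-independent compression in games. They preserve equilibrium payoffs under a factorization condition, unilateral sufficiency, which turns discarded information into private randomization. They also show that their weaker notion, mutual sufficiency, can lose equilibrium payoffs.

Our tools are classical. Joint sufficiency is a stagewise form of the coordinated garbling of Lehrer, Rosenberg and Shmaya [5], which extends Blackwell's order [6] to teams; see also [7]. Redrawing a decision from its conditional law given the current state is the method of Derman and Strauch [8]. Our first counterexample uses the familiar parity of two independent bits. The second uses the CHSH game [9] and the Popescu–Rohrlich correlation [10]. The gap between non-signaling correlations and common randomness was brought into decentralized control by Anantharam and Borkar [11]; see also [12]. We know of no earlier refutation of [1, Theorem 2].

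### C. Contribution

**We do not prove [1, Theorem 2] under its printed hypothesis, because it is false** (Theorem 1). We replace the four conditions of [1] by a single one, joint sufficiency, and give a short proof of the same conclusion (Theorem 2). The common belief must be conditioned on past public signals; Remark 1 shows why.

Theorem 2 allows arbitrary profiles, distinct utilities and strategy-dependent compression. It reproduces the law of the state and actions at each time. We also prove a variant with conditions closer to those of [1], for strategy-independent compression (Theorem 5). No proof relies on a result of [1].

All statements about [1] refer to the arXiv text of December 2018. We have not examined the later journal version.

### D. Organization

Section II gives the model, and Section III the two notions of sufficiency. Section IV states the main results, and Section V discusses them. Sections VI and VII treat the variant and the infinite horizon. Section VIII concludes. Proofs are collected in the Appendix.

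### Notation

Capitals denote random variables, and lower case letters their values. Subscripts index time and superscripts index agents. An omitted superscript means the tuple over all agents, as in $S_t=(S^1_t,\dots,S^N_t)$. For a tuple of maps $\lambda=(\lambda^1,\dots,\lambda^N)$ we write $\lambda(s)=(\lambda^1(s^1),\dots,\lambda^N(s^N))$. The symbol $\overset{d}{=}$ means equality in law, and $\oplus$ is addition modulo 2. Conditional identities are required only on events of positive probability. Elsewhere, beliefs and rules are fixed arbitrarily.

## II. Model

The model is that of [1].

*1) System dynamics:* There are $N$ agents and times $t=1,\dots,T$. The state, private observations and common observation satisfy

$$X_{t+1}=f_t(X_t,A_t,W^x_t),\qquad Y^i_t=O^i_t(X_t,A_{t-1},W^i_t),\qquad Z_t=O^c_t(X_t,A_{t-1},W^c_t),\tag{1}$$

where $A_t$ is the action profile. The initial state and all noises are mutually independent. States, observations and actions lie in finite sets.

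*2) Information structure:* The common information is $C_t=Z_{1:t}$. Agent $i$'s private information $P^i_t\in\mathcal P^i_t$ is the part of $(Y^i_{1:t},A^i_{1:t-1})$ not contained in $C_t$. The agent's history $H^i_t=(C_t,P^i_t)$ grows by

$$H^i_{t+1}=(H^i_t,A^i_t,Y^i_{t+1},Z_{t+1}).\tag{2}$$

*3) Strategies and utilities:* Under a commonly known profile $g$, agent $i$ draws $A^i_t$ from the distribution $g^i_t(H^i_t)$, using independent private randomization, and receives $u^i_t(X_t,A_t)$. A profile is *pure* if all these distributions are point masses. A *team* has a common utility $u_t$.

A *public randomization device* shows all agents a uniform signal $\omega_t\in[0,1]$ at time $t$. The signals are independent of each other and of the primitive random variables. By splitting binary digits, we may regard $\omega_t$ as any finite number of independent uniform variables.

## III. Sufficient Information

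### A. Sufficient Private Information

Fix statistics $S^i_t=\zeta^i_t(P^i_t,C_t;g_{1:t-1})\in\mathcal S^i_t$. Call a profile *compressed* if each agent's rule at each time $t$ depends only on $(S^i_t,C_t)$. We take $\mathcal S^i_t$ finite. This costs nothing, since whenever $\zeta_t$ depends on the profile, our proofs use only the finitely many pure ones.

**Definition 1** ([1, Definition 2]). The statistics $S$ are *sufficient private information* if, for all $i$ and all applicable $t$:

(i) $S^i_{t+1}=\phi^i_{t+1}(S^i_t,A^i_t,Y^i_{t+1},Z_{t+1};g_{1:t})$ for some map $\phi^i_{t+1}$;

(ii) under every profile, $\mathbb P\{s_{t+1},z_{t+1}\mid c_t,p_t,a_t\}=\mathbb P\{s_{t+1},z_{t+1}\mid c_t,s_t,a_t\}$;

(iii) under every compressed profile, $\mathbb E\{u^i_t(X_t,A_t)\mid c_t,p^i_t,a_t\}=\mathbb E\{u^i_t(X_t,A_t)\mid c_t,s^i_t,a_t\}$;

(iv) under every compressed profile, $\mathbb P\{s^{-i}_t\mid c_t,p^i_t\}=\mathbb P\{s^{-i}_t\mid c_t,s^i_t\}$.

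Our replacement asks that the agents be able to generate substitute private histories from their own statistics and shared randomness.

**Definition 2** (Joint sufficiency). The statistics $S$ are *jointly sufficient* if the following holds for every $t$, every pure compressed profile $\tilde g_{1:t-1}$ and every $c_t$ of positive probability. There is a random tuple $\Lambda$ of maps $\Lambda^i:\mathcal S^i_t\to\mathcal P^i_t$, drawn independently of $(X_t,P_t)$, such that

$$(X_t,\Lambda(S_t))\overset{d}{=}(X_t,P_t)\qquad\text{under }\mathbb P^{\tilde g}\{\cdot\mid c_t\}.\tag{3}$$

The maps $\Lambda^i$ may be correlated, and their law may depend on $(t,\tilde g_{1:t-1},c_t)$. The condition concerns one time at once. It does not mention uncompressed profiles, future play, utilities or the common belief.

### B. Sufficient Information Based Strategies

A *sufficient information based* (SIB) profile $\sigma$ draws $A^i_t$ from $\sigma^i_t(\Pi_t,S^i_t,\omega_t)$. It is *pure* if these distributions are point masses.

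The arguments are defined recursively. Once $\omega_{1:t-1}$ is fixed, the rules used before $t$ form an ordinary compressed profile $\tilde g_{1:t-1}$, which we call the *realized profile*. The statistic $S_t$ is computed with this profile. With the *public record* $D_t=(C_t,\omega_{1:t-1})$, the common belief is

$$\Pi_t(x,s)=\mathbb P^{\tilde g}\{X_t=x,S_t=s\mid C_t\}=\mathbb P^{\sigma}\{X_t=x,S_t=s\mid D_t\}.\tag{4}$$

**Remark 1.** In [1] the belief is defined before the device is introduced. Past signals must be counted as common information, as in (4), even when $S=P$.

To see this, let $X_1$ be constant and let the only observation be a fair bit $Z_1$. The only decisions are bits $A^1_1$ and $A^2_2$. Let $X_2=A^1_1$, $u_1=A^1_1$ and $u_2=\mathbf 1\{A^2_2=X_2\}$. If both agents play $Z_1$, the expected utilities are $(1/2,1)$. Now $\Pi_1$ is constant. If $\Pi_2$ were a function of $C_2$ alone, the two actions would be independent under every SIB profile. Then $\mathbb E u_1=1/2$ would force $\mathbb E u_2=1/2$.

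### C. Special Cases

The following test, similar in spirit to the factorization in [4], is often enough to verify Definition 2.

**Lemma 1.** Condition (3) holds if there are nonnegative functions $\nu,\kappa^1,\dots,\kappa^N$, which may depend on $(t,\tilde g,c_t)$, such that

$$\mathbb P^{\tilde g}\{x_t,p_t\mid c_t\}=\nu(x_t,s_t)\prod_i\kappa^i(p^i_t),\qquad\text{where }s^i_t=\zeta^i_t(p^i_t,c_t;\tilde g_{1:t-1}).\tag{5}$$

It covers the four special cases of [1].

*1) Real-time source coding, and 4) remote and local controllers:* Agent 1 knows the state, which is augmented in case 1, and $S^1_t=X_t$. Agent 2 has only common observations, and $S^2_t$ is constant. Under a pure profile, $c_t$ determines $P^2_t$. Hence (5) holds with $\nu=\mathbf 1\{x_t=s^1_t\}$ and $\kappa^i=\mathbb P^{\tilde g}\{p^i_t\mid c_t\}$.

*2) Delayed sharing:* Here $S_t=P_t$, so we take $\kappa^i=1$.

*3) Real-time multi-terminal communication:* The state is $(R,X^1_t,X^2_t)$, where the two uncontrolled sources are independent given $R$. Encoder $i\in\{1,2\}$ sees $X^i_{1:t}$ and feeds its own noisy channel. Agent 3 sees the output strings $v^1,v^2$. There is no common information.

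The statistics are $S^3_t=P^3_t$ and $S^i_t=(X^i_t,\beta^i,b^i)$ for $i=1,2$. Here $\beta^i$ is the law of $R$ given $X^i_{1:t}$, and $b^i$ is the law of channel $i$'s output string for the inputs sent so far. Let $G^i(p^i_t)$ be the indicator that the actions recorded in $p^i_t$ agree with $\tilde g^i$. By Bayes' rule,

$$\mathbb P^{\tilde g}\{r,p_t\}=\frac{\beta^1(r)\beta^2(r)\,b^1(v^1)b^2(v^2)}{\mathbb P\{r\}}\;G^3(p^3_t)\prod_{i=1}^2\mathbb P\{x^i_{1:t}\}\,G^i(p^i_t).$$

The fraction depends only on $(r,s_t)$, and $s_t$ contains the other two state coordinates. This gives (5).

## IV. Main Results

The assertion of [1, Theorem 2] is that, under Definition 1 and with public randomization, every profile $g$ admits a SIB profile $\sigma$ with

$$\mathbb E^g\Big\{\sum_{\tau=t}^T u^i_\tau(X_\tau,A_\tau)\Big\}=\mathbb E^\sigma\Big\{\sum_{\tau=t}^T u^i_\tau(X_\tau,A_\tau)\Big\}\qquad\text{for all }i,t.\tag{6}$$

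We first refute this, then prove (6) under Definition 2, and finally recover the dynamic program for teams. Both examples below are two-agent teams without common observations. In them, $B^1,B^2,K^1$ are independent fair bits.

**Example 1.** Let $T=1$, $X_1=(B^1,B^2)$ and $Y^i_1=B^i$. Each agent chooses a bit, and

$$u_1=\mathbf 1\{A^1_1\oplus A^2_1=B^1\oplus B^2\}.$$

Both statistics are constant.

**Example 2.** Let $T=2$ and $K^2=K^1\oplus B^1B^2$. The state $X_1=(B^1,K^1,B^2,K^2)$ is uniform on its eight possible values, and $Y^i_1=(B^i,K^i)$. At time 1 each agent has a single action and the utility is zero. At time 2 the state is $X_2=(B^1,B^2)$ and nothing new is observed. Each agent chooses a bit, and

$$u_2=\mathbf 1\{A^1_2\oplus A^2_2=B^1B^2\}.$$

The statistics are $S^i_1=(B^i,K^i)$ and $S^i_2=B^i$.

**Theorem 1.** In both examples, $S$ satisfies Definition 1 and some profile earns utility 1. Even with public randomization, every SIB profile has expected utility $1/2$ in Example 1 and at most $3/4$ in Example 2.

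Thus (6) fails, and so does the global optimality claimed in [1, Theorem 3]. In Example 2 this happens even though $S_t$ determines the state at every time. The beliefs in both examples are constant, so the convention of Remark 1 plays no role.

**Theorem 2.** Suppose that $S$ is jointly sufficient and the agents have a public randomization device. For every profile $g$ there is a pure SIB profile $\sigma$ such that, for each $t$, the pair $(X_t,A_t)$ has the same law under $\sigma$ as under $g$. In particular, (6) holds for every choice of utilities.

The construction has each agent run $g$ on a fictitious history. Appending the latest action and observations preserves the correct joint law, but the longer history is no longer a function of the compressed information. We therefore replace it by a fresh one that is. Since we work forward in time, the actual past play is always compressed, which is where Definition 2 applies.

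For the dynamic program, suppose that (i) holds with $\phi$ independent of the profile. A *prescription* $\alpha$ is a tuple of maps $\alpha^i$ from $\mathcal S^i_t$ to agent $i$'s actions. When $(X_t,S_t)$ has law $\pi$ and $A_t=\alpha(S_t)$, equation (1) and condition (i) determine the law of $(X_{t+1},S_{t+1})$ given $Z_{t+1}=z$. Call it $\psi_t(\pi,\alpha,z)$.

**Theorem 3.** Consider a team in which $S$ is jointly sufficient and satisfies (i) with $\phi$ independent of the profile. Put $V_{T+1}=0$ and

$$V_t(\pi)=\max_\alpha\ \mathbb E_\pi\big\{u_t(X_t,\alpha(S_t))+V_{t+1}(\psi_t(\pi,\alpha,Z_{t+1}))\big\}.\tag{7}$$

Using a maximizing prescription for $\Pi_t$ at each time is optimal among all profiles.

## V. Discussion

### A. Comparison with the Original Argument

The proof in [1] encodes the discarded part of $H^i_t$ in a uniform variable $R^i_t$. Its Lemma 2 asserts that each $R^i_t$ is independent of $(\Pi_t,S_t)$. The next step uses independence of the whole vector $R_t$, which does not follow. In Example 2, $R^i_2$ encodes $K^i$. Each $K^i$ is independent of $S_2$, yet $K^1\oplus K^2=S^1_2S^2_2$.

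A later step replaces $R_t$ by an independent copy inside the expected utility. Example 1 shows that (iii) does not justify this.

The original argument uses that encoding, an independence lemma, a transition lemma for the belief, and inductions in both directions of time. The proof of Theorem 2 uses one resampling lemma and one induction. It never computes a belief update or a continuation utility.

### B. Necessity of Joint Sufficiency

For one stage, no weaker condition on the information alone will do. The next statement is an instance of the comparison theorem of [5], and we include its short proof.

**Theorem 4.** Let $T=1$, with no common observation. Then $S$ is jointly sufficient if and only if, for all finite action sets and every common utility, every profile admits a SIB profile satisfying (6).

We do not claim necessity for longer horizons or for a fixed utility.

## VI. A Payoff-Based Variant

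Definition 2 protects all utilities at once. When the utilities are fixed, one can instead keep (i) and (ii) and use joint forms of (iii) and (iv). The first of these is the exact reward condition of [3].

**Theorem 5.** Suppose that $\zeta$ and $\phi$ do not depend on the profile, that (i) and (ii) hold, and that the agents have a public randomization device. Let $g$ be a profile, and assume for all $i,t$:

(iii′) under every compressed profile, $\mathbb E\{u^i_t(X_t,A_t)\mid c_t,p_t,a_t\}=\mathbb E\{u^i_t(X_t,A_t)\mid c_t,s_t,a_t\}$;

(iv′) for each $c_t$ of positive probability under $g$, some independently drawn tuple of maps $\Lambda^i:\mathcal S^i_t\to\mathcal P^i_t$ satisfies $(S_t,\Lambda(S_t))\overset d=(S_t,P_t)$ under $\mathbb P^g\{\cdot\mid c_t\}$.

Then some SIB profile satisfies (6).

Neither change can be omitted. Example 1 satisfies Definition 1 and (iv′), because $S$ is constant. Example 2 satisfies Definition 1 and (iii′), because $S_t$ determines $X_t$.

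For $N=1$, condition (iii′) is (iii), and (iv′) always holds: draw $\Lambda(s)$ from the law of $P_t$ given $c_t$ and $S_t=s$. So the original hypothesis does suffice for one agent with strategy-independent $\zeta$ and $\phi$.

## VII. Extension to Infinite Horizon

**Theorem 6.** Let $T=\infty$ and $u^i_t=\delta^{t-1}u^i$, with $u^i$ bounded and $0<\delta<1$. If $S$ is jointly sufficient and the agents have a public randomization device, the conclusion of Theorem 2 holds with a possibly time-dependent $\sigma$.

Stationarity, which is asserted in [1, Theorem 5], cannot be required. Take one agent, one state, no observations, a constant statistic, and utility $u(x,a)=a$ for $a\in\{0,1\}$. A stationary SIB strategy has the same expected action at all times. It cannot satisfy (6) for the strategy that plays 1 once and 0 thereafter.

## VIII. Conclusion

The conditions of [1] do not ensure that SIB strategies are without loss of generality, or even of optimality. Joint sufficiency does ensure it, given public randomization and the belief (4), and it holds in the four special cases of [1]. Under this hypothesis the proof reduces to redrawing a fictitious history at each time.

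## Appendix

**Proof of Lemma 1.** By (5), the $P^i_t$ are independent given $(c_t,x_t,s_t)$. The conditional law of $P^i_t$ is proportional to $\kappa^i$ on the set of private histories with statistic $s^i_t$. Draw each $\Lambda^i(s^i_t)$ independently from this law, and choose it arbitrarily if that set has zero weight. Then $\Lambda(S_t)$ and $P_t$ have the same law given $(c_t,x_t,s_t)$, which implies (3). ∎

**Proof of Theorem 1.** *Example 1.* Conditions (i) and (ii) are vacuous, and (iv) holds because $S$ is constant. Under a compressed profile, $A_1$ is independent of $X_1$. So $B^1\oplus B^2$ is a fair bit given $(B^i,A_1)$, and both sides of (iii) equal $1/2$.

The profile $A^i_1=B^i$ earns 1. Under a SIB profile, $A_1$ is again independent of $X_1$, so the expected utility is $1/2$.

*Example 2.* Condition (i) holds because $S^i_2$ is a coordinate of $S^i_1$. At time 1, conditions (ii)–(iv) hold because $S_1=P_1$. Each $K^i$ is independent of $(B^1,B^2)$. Under a compressed profile it is therefore independent of $(X_2,S_2,A_2)$. Since $P^i_2$ amounts to $(S^i_2,K^i)$, this gives (iii) and (iv) at time 2.

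The profile $A^i_2=K^i$ earns 1. Under a SIB profile, fix all public and private randomization, which is independent of $(B^1,B^2)$. Then $A^i_2=\alpha^i(B^i)$ for two fixed maps. The four equations

$$\alpha^1(b^1)\oplus\alpha^2(b^2)=b^1b^2,\qquad b^1,b^2\in\{0,1\},$$

add up modulo 2 to $0=1$. At least one fails, so the expected utility is at most $3/4$. ∎

The proof of Theorem 2 rests on one lemma.

**Lemma 2** (Resampling). Let $S$ be jointly sufficient, and let pure SIB rules be used before time $t$. For each $i$, let $F^i=e^i(D_t,P^i_t)$ take values in a finite set. Then there are functions $\hat F^i$ of $(\Pi_t,S^i_t,\omega_t)$ such that $(X_t,\hat F)\overset d=(X_t,F)$.

**Proof.** The record $D_t$ determines $C_t$ and the realized profile, which is pure and compressed. Given $D_t$, draw an auxiliary tuple $\Lambda$ as in Definition 2. Define random maps $\Gamma^i=e^i(D_t,\Lambda^i(\cdot))$ on $\mathcal S^i_t$. Applying (3) conditionally on $D_t$ gives

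$$(X_t,\Gamma(S_t))\overset d=(X_t,F).$$

Both $\Gamma$ and $\Pi_t$ take finitely many values. So there is a function $\hat\Gamma$ of $(\Pi_t,\omega_t)$ with $(\Pi_t,\hat\Gamma)\overset d=(\Pi_t,\Gamma)$: use $\omega_t$ to sample the law of $\Gamma$ given $\Pi_t$.

By (4), the law of $(X_t,S_t)$ given $(D_t,\Lambda,\omega_t)$ is $\Pi_t$. Its law is therefore also $\Pi_t$ given $(\Pi_t,\Gamma)$, and given $(\Pi_t,\hat\Gamma)$. Hence $(X_t,S_t,\hat\Gamma)\overset d=(X_t,S_t,\Gamma)$. Take $\hat F^i=\hat\Gamma^i(S^i_t)$. ∎

**Proof of Theorem 2.** We construct $\sigma$ forward in time. Suppose we have pure SIB rules $\sigma_{1:t-1}$ and history-valued functions $F^i_t$ of $(D_t,P^i_t)$ such that

$$(X_t,F_t)\text{ under }\sigma\quad\overset d=\quad(X_t,H_t)\text{ under }g.\tag{8}$$

For $t=1$, take $F^i_1=H^i_1$.

Lemma 2 provides $\hat F_t$. Let agent $i$ draw $A^i_t$ from $g^i_t(\hat F^i_t)$, each agent using a separate unused part of $\omega_t$. This is a pure SIB rule $\sigma_t$, and

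$$(X_t,\hat F_t,A_t)\text{ under }\sigma\quad\overset d=\quad(X_t,H_t,A_t)\text{ under }g.\tag{9}$$

Put $F^i_{t+1}=(\hat F^i_t,A^i_t,Y^i_{t+1},Z_{t+1})$. By perfect recall, this is a function of $(D_{t+1},P^i_{t+1})$. In both systems, the next state and observations arise from $(X_t,A_t)$ and fresh noise through (1). So (9) and (2) give (8) at time $t+1$. Thus (9) holds for every $t$, which proves the theorem. ∎

**Proof of Theorem 3.** Under a pure SIB profile, let $\alpha_t=\sigma_t(\Pi_t,\cdot,\omega_t)$. Given $(D_t,\omega_t)$, the prescription $\alpha_t$ is fixed and $(X_t,S_t)$ has law $\Pi_t$. Hence $\Pi_{t+1}=\psi_t(\Pi_t,\alpha_t,Z_{t+1})$, and (7) gives

$$\mathbb E\,u_t(X_t,A_t)\le\mathbb E\,V_t(\Pi_t)-\mathbb E\,V_{t+1}(\Pi_{t+1}),$$

with equality for maximizing prescriptions. Summing over $t$ shows that these prescriptions earn $\mathbb E\,V_1(\Pi_1)$ and that no pure SIB profile earns more. By Theorem 2, no profile earns more. ∎

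**Proof of Theorem 4.** One direction is Theorem 2. For the other, note that the laws of $(X_1,\Lambda(S_1))$, for independent random $\Lambda$, form the convex hull of the finitely many laws obtained from deterministic tuples of maps. If (3) fails, the law of $(X_1,P_1)$ lies outside this polytope. A separating hyperplane gives a function $u$ with

$$\mathbb E\,u(X_1,P_1)>\max_\lambda\mathbb E\,u(X_1,\lambda(S_1)).$$

Give agent $i$ the action set $\mathcal P^i_1$, and let $u$ be the common utility. The profile $A^i_1=P^i_1$ earns the left side. Every SIB profile is a mixture of tuples $\lambda$, so it earns at most the right side. ∎

**Proof of Theorem 5.** In the probability of $(x_{1:t},c_t,p_t,a_t)$, the strategies contribute a factor that does not involve the states. This remains true after averaging over public signals. So the law of $X_t$ given $(c_t,p_t,a_t)$ does not depend on the profile, and neither do the left sides of (ii) and (iii′).

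Apply these two conditions to the profile that chooses all actions uniformly. It is compressed and reaches every $(c_t,p_t,a_t)$ that any profile reaches. We obtain functions $q_t,r^i_t$ such that, under every profile,

$$\begin{aligned}\mathbb P\{s_{t+1},z_{t+1}\mid c_t,p_t,a_t\}&=q_t(s_{t+1},z_{t+1}\mid c_t,s_t,a_t),\\ \mathbb E\{u^i_t(X_t,A_t)\mid c_t,p_t,a_t\}&=r^i_t(c_t,s_t,a_t).\end{aligned}\tag{10}$$

*Private information.* Define rules $\rho^i_t(C_t,S^i_t,\omega_t)$ as follows. The device draws the tuple $\Lambda$ that (iv′) assigns to $(t,C_t)$, and agent $i$ plays $g^i_t(C_t,\Lambda^i(S^i_t))$.

The law of $(C_1,S_1)$ is the same under $\rho$ and $g$. If the laws of $(C_t,S_t)$ agree, so do those of $(C_t,S_t,A_t)$ by (iv′), and then those of $(C_{t+1},S_{t+1})$ by (10). By induction and the second line of (10), $\rho$ and $g$ give the same expected utilities at every time.

*Common information.* Suppose we have SIB rules $\sigma_{1:t-1}$ and a function $F_t$ of $D_t$ such that $(X_t,S_t,F_t)$ under $\sigma$ has the law of $(X_t,S_t,C_t)$ under $\rho$. We start with $F_1=C_1$.

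Use part of $\omega_t$ to draw $\hat F_t$ from the law of $F_t$ given $\Pi_t$. By (4), $F_t$ is independent of $(X_t,S_t)$ given $\Pi_t$, so $(X_t,S_t,\hat F_t)\overset d=(X_t,S_t,F_t)$. Let $\sigma_t$ apply $\rho_t$ with $\hat F_t$ in place of $C_t$, using the rest of $\omega_t$.

By (1) and (i), the triple $(X_{t+1},S_{t+1},Z_{t+1})$ is a fixed function of $(X_t,S_t,A_t)$ and fresh noise. Hence $F_{t+1}=(\hat F_t,Z_{t+1})$ continues the induction. The law of $(X_t,A_t)$ is thus the same under $\sigma$ and $\rho$ for every $t$, and (6) follows. ∎

**Proof of Theorem 6.** The construction in the proof of Theorem 2 does not use $T$ and never revises an earlier rule. It therefore defines $\sigma_t$ and gives (9) for all $t$. The discounted sums in (6) agree by dominated convergence. ∎
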